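\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\go}{\rightsquigarrow}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Global controllability of $\alpha$-models]{On the uniform global controllability of five $\alpha$-models of turbulence}
\author{Claude}
\date{Autonomous unpublished manuscript}

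\begin{abstract}
We consider the Navier--Stokes-$\alpha$, simplified Bardina, modified Leray-$\alpha$, Navier--Stokes-$\overline\omega$ and Leray-$\alpha$ models, with the Stokes filter and no-slip conditions, in a smooth bounded domain of dimension two or three. We prove that, for every $\alpha>0$, a force supported in an arbitrary nonempty open set can drive any solenoidal $L^2$ state exactly to any uncontrolled trajectory in any positive time. Using a recent theorem of Huang, Liu and Zhuo on the Navier--Stokes equations, we then show that, for bounded data and bounded $\alpha$, the controls can be bounded independently of $\alpha$. As $\alpha\to0^+$, a subsequence converges weakly to an exact control for the Navier--Stokes system.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\Om\subset\R^N$, with $N=2$ or $N=3$, be a bounded connected open set whose boundary $\Gamma$ is of class $C^\infty$. Let $T>0$ and let $\om\subset\Om$ be a nonempty open set, where the controls will act. We put $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$.

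The controlled Navier--Stokes system reads
\begin{equation}\label{NS}
\left\{
\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=v1_\om,\quad \nabla\cdot y=0 &\text{in } Q,\\
y=0 &\text{on }\Sigma,\\
y(\cdot,0)=y_0 &\text{in }\Om .
\end{array}\right.
\end{equation}
In the $\alpha$-models of turbulence, one or both factors of the nonlinear term are replaced by a filtered velocity $z$. For a filter width $\alpha>0$, this gives
\begin{equation}\label{AM}
\left\{
\begin{array}{ll}
y_t-\Delta y+\cF(z,y)+\nabla p=v1_\om,\quad \nabla\cdot y=0 &\text{in } Q,\\
z-\alpha^2\Delta z+\nabla\pi=y,\quad \nabla\cdot z=0 &\text{in } Q,\\
y=z=0 &\text{on }\Sigma,\\
y(\cdot,0)=y_0 &\text{in }\Om ,
\end{array}\right.
\end{equation}
where
\[
\cF(z,y)=a\,(z\cdot\nabla)y+b\,(y\cdot\nabla)z+c\,(z\cdot\nabla)z+d\,(\nabla z)^Ty,
\qquad (\nabla z)^Ty:=\sum_j y_j\nabla z_j .
\]
Throughout the paper, $(a,b,c,d)$ is one of the following five choices:
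\[
\begin{array}{l|c|l}
\text{Model}&(a,b,c,d)&\text{References}\\ \hline
\text{Navier--Stokes-}\alpha\text{ (viscous Camassa--Holm)}&(1,0,0,1)&\text{\cite{FHT,MS}}\\
\text{simplified Bardina}&(0,0,1,0)&\text{\cite{CLT,LL}}\\
\text{modified Leray-}\alpha&(0,1,0,0)&\text{\cite{ILT}}\\
\text{Navier--Stokes-}\overline\omega&(0,1,0,-1)&\text{\cite{LST}}\\
\text{Leray-}\alpha&(1,0,0,0)&\text{\cite{CHOT}}
\end{array}
\]
For $\alpha=0$, each of them reduces to \eqref{NS}, up to a change of pressure.

Let us fix some notation. For an open set $O$, $\cV(O)$ is the space of divergence-free fields in $C_c^\infty(O)^N$. As usual, $H$ and $V$ are the closures of $\cV(\Om)$ in $L^2(\Om)^N$ and $H_0^1(\Om)^N$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Om)$, and $\|u\|_V=\|\nabla u\|$. The letter $C$ denotes a positive constant that may change from line to line. For $\alpha>0$, $y_0\in H$ and $v\in L^2(\om\times(0,T))^N$, system \eqref{AM} has a unique solution $y\in C^0([0,T];H)\cap L^2(0,T;V)$; see Proposition~\ref{wp}. A \emph{trajectory} is a solution with $v=0$.

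The problem of exact controllability to the trajectories is the following:
\begin{quote}\it
Given $y_0,\hat y_0\in H$, let $\hat y$ be the trajectory starting from $\hat y_0$. Find a control $v\in L^2(\om\times(0,T))^N$ such that the solution to \eqref{AM} satisfies
\end{quote}
\begin{equation}\label{goal}
y(\cdot,T)=\hat y(\cdot,T)\quad\textit{in }\Om .
\end{equation}
The case $\hat y_0=0$ is the null controllability problem.

For \eqref{NS}, local results can be found in \cite{FGIP,FI}, and global results under Navier slip conditions in \cite{Cor,CMS}. The global problem with no-slip conditions, raised by J.-L.~Lions, has very recently been solved in the preprints \cite{HLZ} and \cite{LLWZ}.

For the $\alpha$-models, Araruna, Fern\'andez-Cara and Souza proved local null controllability, with controls bounded independently of $\alpha$, first for the one-dimensional Burgers-$\alpha$ equation \cite{AFS1} and then for the Leray-$\alpha$ system \cite{AFS2}. They asked what happens for large data and for nonzero targets; see \cite[Section~6]{AFS1} and \cite[Section~5]{AFS2}. In dimension one, global uniform results were obtained in \cite{ArFS}, with boundary controls and a force acting on the whole interval. We do not know of earlier controllability results with localized controls for the first four models in the table.

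Our first result is local and uniform with respect to the filter width.

\begin{thm}\label{T-local}
Let $T,K,\alpha_0>0$. There exist $\delta_0,C>0$ such that, if $0<\alpha\le\alpha_0$, $y_0,\hat y_0\in V$, $\|\hat y_0\|_V\le K$ and $\|y_0-\hat y_0\|_V\le\delta_0$, then \eqref{goal} holds for some control with
\[
\|v\|_{L^2(\om\times(0,T))}\le C\|y_0-\hat y_0\|_V^{1/2}.
\]
\end{thm}

The main results of the paper are the next two, in which nothing is assumed to be small.

\begin{thm}\label{T-global}
For any $\alpha>0$, any $T>0$ and any $y_0,\hat y_0\in H$, there exists $v\in L^2(\om\times(0,T))^N$ such that the solution to \eqref{AM} satisfies \eqref{goal}. Moreover, the states that can be reached from $y_0$ at time $T$ are dense in $H$.
\end{thm}

\begin{thm}\label{T-unif}
Let $T,R,\alpha_0>0$. There exists $C>0$ such that, for all $y_0,\hat y_0\in H$ with $\|y_0\|,\|\hat y_0\|\le R$, there are controls $v_\alpha$ for which \eqref{goal} holds and
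\begin{equation}\label{vunif}
\|v_\alpha\|_{L^2(\om\times(0,T))}\le C\qquad\forall\,\alpha\in(0,\alpha_0].
\end{equation}
\end{thm}

Theorems~\ref{T-local} and~\ref{T-global} use no controllability property of \eqref{NS}. Theorem~\ref{T-unif} does use the main result of \cite{HLZ}, recalled below as Theorem~\ref{T-HLZ}, so it does not furnish a new proof of that result. Notice that the targets in Theorem~\ref{T-unif} depend on $\alpha$, and that no regularity or uniqueness of their limits is assumed.

Let us indicate what is new in the proofs. For Theorem~\ref{T-global}, the starting point is that a large velocity $y$ supported in $\om$ produces, through the filter, a large field $z$ in the whole of $\Om$. This field already satisfies the no-slip condition. We use it in the spirit of Coron's return method \cite{Cor} and of the saturation method of Agrachev and Sarychev \cite{AS}. However, three of the five models contain no term $(z\cdot\nabla)y$, so that $z$ does not carry the state into $\om$. In the Bardina model, moreover, the effect of $z$ is quadratic and cannot be reversed by a change of sign. We replace transport by a completeness property for products of harmonic functions and solutions to the filter equation (Lemma~\ref{L-prod}). The closest earlier arguments are the solution of the linearized local Calder\'on problem in \cite{DKSU} and \cite[Propositions~8 and~9]{HLZ}, where a separating functional is tested against harmonic fields that are comparatively small on the wall. We borrow this idea. Both works rely on the Kelvin transform, which does not preserve the filter equation; we use instead a moment identity and Titchmarsh's convolution theorem.

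For Theorem~\ref{T-local}, the difficulty is that the linearization around a nonzero trajectory contains the nonlocal filter, in general applied to first-order terms. We estimate it with Carleman weights, uniformly in $\alpha$. Boundary terms are avoided by cutting off a thin layer along $\Gamma$.

Finally, the bound \eqref{vunif} allows us to pass to the limit.

\begin{thm}\label{T-limit}
Let $y_0,\hat y_0\in H$, let $v_\alpha$ be controls as in Theorem~\ref{T-unif}, and let $(y_\alpha,z_\alpha)$ and $(\hat y_\alpha,\hat z_\alpha)$ be the corresponding states and target trajectories. Then, along a sequence $\alpha\to0^+$,
\[
v_\alpha\to v\ \text{ weakly in }L^2(\om\times(0,T))^N,\qquad
y_\alpha,z_\alpha\to y,\quad \hat y_\alpha,\hat z_\alpha\to\hat y\ \text{ strongly in }L^2(Q)^N .
\]
Here $y,\hat y\in L^\infty(0,T;H)\cap L^2(0,T;V)$ are weak solutions to \eqref{NS} with data $(y_0,v)$ and $(\hat y_0,0)$, respectively, and they satisfy \eqref{goal}.
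\end{thm}

The plan of the paper is as follows. Section~\ref{S2} collects the properties of \eqref{AM} that we need. Theorems~\ref{T-local} and~\ref{T-global} are proved in Sections~\ref{S3} and~\ref{S4}, and Theorems~\ref{T-unif} and~\ref{T-limit} in Section~\ref{S5}. Section~\ref{S6} contains some remarks and open problems.

\section{Preliminaries}\label{S2}

We may and will assume that $\om$ is a ball with $\overline\om\subset\Om$. When $N=2$, the operator $\curl$ is defined by regarding planar fields as three-dimensional fields independent of $x_3$.

Let $P$ be the Leray projector and let $A=-P\Delta$ be the Stokes operator, with $D(A)=H^2(\Om)^N\cap V$. We refer to \cite{Gal,Tem} for the standard facts on the Stokes system. From the description of $D(A^s)$ in \cite{FM}, Stokes regularity and Sobolev's embeddings, we have
\begin{equation}\label{emb}
H^1(\Om)^N\cap H\hookrightarrow D(A^{1/5}),\qquad
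D(A^{9/8})\hookrightarrow H^{9/4}\hookrightarrow W^{1,12}\cap W^{2,12/5}.
\end{equation}
The filter is $z=Gy$, where $G=G_\alpha=(Id+\alpha^2A)^{-1}$. In each space $D(A^s)$, $G_\alpha$ is a contraction and is strongly continuous with respect to $\alpha\ge0$. Also,
\begin{equation}\label{G2}
\alpha^2\|Gu\|_{H^2}\le C\|u\|\qquad\forall u\in H .
\end{equation}
We set
\[
\fb(u,y)=a\,(Gu\cdot\nabla)y+b\,(y\cdot\nabla)Gu+c\,(Gu\cdot\nabla)Gy+d\,(\nabla Gu)^Ty,\qquad B=P\fb .
\]
With a general force $f$, system \eqref{AM} becomes
\begin{equation}\label{abs}
y_t+Ay+B(y,y)=Pf,\qquad y(0)=y_0 .
\end{equation}
A solution is called \emph{strong} if it belongs to $C^0([0,T];V)\cap L^2(0,T;D(A))$. The inequalities of Sobolev and Agmon give
\begin{equation}\label{Bunif}
\|B(u,y)\|+\|B(y,u)\|\le C\|u\|_V\|y\|_V^{1/2}\|Ay\|^{1/2},
\end{equation}
with $C$ independent of $\alpha\ge0$. For $\alpha>0$, \eqref{G2} also gives
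\begin{equation}\label{Balpha}
\|B(u,y)\|_{V'}\le C_\alpha\|u\|\,\|y\|,\qquad \|B(u,y)\|\le C_\alpha\|u\|\,\|y\|_{H^1}.
\end{equation}
Each model has a cancellation property. For the first three models in the table, $(B(y,y),Gy)=0$. For the last two, $(B(y,y),y)=0$.

\begin{propo}\label{wp}
Let $\alpha>0$, $y_0\in H$ and $f\in L^2(Q)^N$. Then \eqref{abs} has a unique solution in $C^0([0,T];H)\cap L^2(0,T;V)$. In this space, the solution is a Lipschitz function of $y_0$ on bounded subsets of $H$. It is strong on $[t_0,T]$ for all $t_0>0$, and on $[0,T]$ if $y_0\in V$. Furthermore, if $z=Gy$ and $E=\|z\|_V^2+\alpha^2\|Az\|^2$, then
\begin{equation}\label{energy}
\sup_t\|z(t)\|^2+\int_0^TE\,dt\le C\big(\|y_0\|^2+\|f\|_{L^2(Q)}^2\big),
\end{equation}
with $C$ independent of $\alpha$. For the last two models, \eqref{energy} holds with $\|y\|_V^2$ in place of $E$.
\end{propo}

\begin{proof}
The first inequality in \eqref{Balpha} and a contraction argument give a unique local solution. We obtain \eqref{energy} by multiplying the equation by $z$ or by $y$, according to the model, since $\langle Ay,z\rangle=E\le\|y\|_V^2$. As $\|y\|\le\|z\|+\alpha E^{1/2}$, the integral of $\|y\|^2$ is bounded a priori. Hence Gronwall's Lemma, applied to
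\[
\frac{d}{dt}\|y\|^2+\|y\|_V^2\le C_\alpha\|y\|^4+C\|f\|^2,
\]
shows that the solution is global. The difference $u$ of two solutions $y$ and $y'$ satisfies
\[
\frac{d}{dt}\|u\|^2+\|u\|_V^2\le C_\alpha(\|y\|^2+\|y'\|^2)\|u\|^2,
\]
which gives the Lipschitz dependence. Finally, $B(y,y)\in L^2(0,T;H)$ by \eqref{Balpha}, and the regularity assertions follow from those for the Stokes system.
\end{proof}

The next three lemmas provide estimates that are uniform in $\alpha$.

\begin{lemma}\label{L-reg}
For each $K>0$ there exists $T_K>0$ such that, if $\alpha\ge0$, $f=0$ and $\|y_0\|_V\le K$, then \eqref{abs} has a strong solution on $[0,T_K]$, whose norm is bounded in terms of $K$. For $0<t_1\le t\le T_K$, one has
\[
\|A^{9/8}y(t)\|+\|y_t(t)\|\le C(K,t_1).
\]
\end{lemma}

\begin{proof}
By \eqref{Bunif}, $\frac{d}{dt}\|y\|_V^2+\|Ay\|^2\le C\|y\|_V^6$. This gives the first assertion and a bound for $y_t$ in $L^2(0,T_K;H)$. Difference quotients in time and \eqref{Bunif} give
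\[
\frac{d}{dt}\|y_t\|^2\le C\|Ay\|^2\|y_t\|^2,
\]
so that $\|y_t\|$ is bounded on $[t_1/2,T_K]$. Since $\|Ay\|\le\|y_t\|+C\|y\|_V^{3/2}\|Ay\|^{1/2}$, so is $\|Ay\|$. On this interval $B(y,y)$ is then bounded in $H^1(\Om)^N\cap H$, and hence in $D(A^{1/5})$. As $9/8-1/5<1$, Duhamel's formula concludes the proof.
\end{proof}

\begin{lemma}\label{L-stab}
Let $y$ and $y'$ be strong solutions on $[0,T]$ with the same force and with parameters $\alpha\ge0$ and $\alpha'>0$. Put
\[
\eps=\|y'(0)-y(0)\|_V+\sup_t\|(G_{\alpha'}-G_\alpha)y(t)\|_V .
\]
There exist $\eps_0,C>0$, depending only on $\Om$, $T$ and a bound for $\|Ay\|_{L^2(Q)}$, such that $\sup_t\|y'(t)-y(t)\|_V\le C\eps$ whenever $\eps\le\eps_0$.
\end{lemma}

\begin{proof}
By \eqref{Bunif}, $u=y'-y$ satisfies $\frac{d}{dt}\|u\|_V^2\le C\|Ay\|^2(\|u\|_V^2+\eps^2)+C\|u\|_V^6$. We apply Gronwall's Lemma as long as $\|u\|_V\le1$.
\end{proof}

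\begin{lemma}\label{L-good}
Let $T,R,\alpha_0>0$. There exists $K$ such that, if $0<\alpha\le\alpha_0$ and $y$, $\hat y$ are trajectories with $\|y(0)\|,\|\hat y(0)\|\le R$, then $\|Ay(t_0)\|+\|A\hat y(t_0)\|\le K$ for some $t_0\in(0,T)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L-reg}, it is enough to find a time in $(0,T/2)$ at which $\|y\|_V+\|\hat y\|_V$ is bounded in terms of $T$, $R$ and $\alpha_0$. For the last two models, this follows from Proposition~\ref{wp}.

For the other three, put $D=\|Az\|^2+\alpha^2\|A^{3/2}z\|^2$. Then $\|y\|_V\le E^{1/2}+\alpha D^{1/2}$, whence $\|y\|_V\|Az\|\le2(ED)^{1/2}$. Multiplying the equation by $Az$, we get
\[
\tfrac12E'+D\le C\|y\|_V\|z\|_V^{1/2}\|Az\|^{3/2}\le C(ED)^{3/4},
\]
and so $E'+D\le CE^3$. The same holds for the quantities $\hat E$ and $\hat D$ associated with $\hat y$. By \eqref{energy}, $E+\hat E$ is bounded at some time in $(0,T/4)$. On a subsequent interval of fixed length, $E+\hat E$ and the integral of $D+\hat D$ remain bounded. This interval contains the time we need.
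\end{proof}

We close this section with the result on \eqref{NS} that will be used in Section~\ref{S5}. It is contained in \cite[Theorem~1]{HLZ}.

\begin{thm}[Huang, Liu and Zhuo]\label{T-HLZ}
Let $T>0$ and $y_0\in V$, and let $\hat y$ be a strong solution on $[0,T]$ to the uncontrolled Navier--Stokes system. There exist $v\in C_c^\infty(\om\times(0,T))^N$ and a strong solution $y$ to \eqref{NS} on $[0,T]$ such that $y(T)=\hat y(T)$.
\end{thm}

\section{Local exact controllability to the trajectories}\label{S3}

This section is devoted to Theorem~\ref{T-local}. The difference $u=y-\hat y$ satisfies
\begin{equation}\label{diff}
u_t+Au+L(t)u+B(u,u)=P(v1_\om),\qquad L(t)u:=B(\hat y(t),u)+B(u,\hat y(t)).
\end{equation}
With $\hat z=G\hat y$, the adjoint of $L(t)$ is $L(t)^*\varphi=PF_0(\varphi)+GPF_1(\varphi)$, where
\begin{equation}\label{F01}
\begin{aligned}
F_0(\varphi)&=-a(\hat z\cdot\nabla)\varphi+b(\nabla\hat z)^T\varphi+d(\varphi\cdot\nabla)\hat z,\\
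F_1(\varphi)&=-\big((b\hat y+c\hat z)\cdot\nabla\big)\varphi+\big(\nabla(a\hat y+c\hat z)\big)^T\varphi-d(\varphi\cdot\nabla)\hat y .
\end{aligned}
\end{equation}
We will work on time intervals where
\begin{equation}\label{hyp}
\|A^{9/8}\hat y(t)\|+\|\hat y_t(t)\|\le K_1 .
\end{equation}
Then $\hat z$ satisfies the same bound, and $L(t)$ and $L(t)^*$ are bounded from $V$ into $H$, uniformly in $t$ and $\alpha$. The main step is the following observability estimate with a remainder. Its proof is postponed to the end of the section.

\begin{propo}\label{P-obs}
Let $K_1,\alpha_0>0$. There exist $\tau_*,\Lambda\ge1$ with the following property. Assume that $0<\alpha\le\alpha_0$, $\tau\ge\tau_*$, $T_\tau=\tau^{-1/8}$ and that $\hat y$ is any function satisfying \eqref{hyp} on $(0,T_\tau)$. Then every solution to $\varphi_t+A\varphi+L(t)^*\varphi=0$ with $\varphi(0)\in H$ satisfies
\begin{equation}\label{obs}
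\|\varphi(T_\tau)\|\le e^{\Lambda\tau}\|\varphi\|_{L^2(\om\times(0,T_\tau))}+e^{-\tau}\|\varphi(0)\| .
\end{equation}
\end{propo}

\subsection{Proof of Theorem~\ref{T-local}}
We iterate on shrinking time intervals, an idea that goes back to \cite{LR}; see \cite{Mar} for an account of such methods.

Let $T_1=\min(T,T_K)$. By Lemma~\ref{L-reg}, \eqref{hyp} holds on $[T_1/2,T_1]$ with $K_1=K_1(K,T)$. We take $v=0$ on $(0,T_1/2)$. If $\delta_0$ is small, Lemma~\ref{L-stab} gives $\|u(T_1/2)\|_V\le C\|y_0-\hat y_0\|_V$.

Consider a subinterval of $[T_1/2,T_1]$ of length $2T_\tau$, translated to $(0,2T_\tau)$, and assume that
\[
\|u(0)\|_V\le\eps:=e^{-(2\Lambda+1)\tau}.
\]
We apply \eqref{obs} after reversing time. By the Hahn--Banach Theorem, there exist $v_1\in L^2(\om\times(0,T_\tau))^N$ and $g\in H$, both of norm at most $\eps$, such that
\[
(u(0),\varphi(0))=e^{\Lambda\tau}\iint_{\om\times(0,T_\tau)}v_1\cdot\varphi+e^{-\tau}(g,\varphi(T_\tau))
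\]
for all solutions to $-\varphi_t+A\varphi+L(t)^*\varphi=0$. Take $v=-e^{\Lambda\tau}v_1$ on $(0,T_\tau)$ and $v=0$ on $(T_\tau,2T_\tau)$. Let $\bar u$ solve \eqref{diff} without the quadratic term, with $\bar u(0)=u(0)$. Then $\bar u(T_\tau)=e^{-\tau}g$ and, by parabolic smoothing,
\[
\|\bar u(2T_\tau)\|_V\le CT_\tau^{-1/2}e^{-\tau}\eps .
\]
Denote by $|\cdot|_t$ the norm of $C^0([0,t];V)\cap L^2(0,t;D(A))$. For $t\le2T_\tau$ we have $|\bar u|_t\le Ce^{\Lambda\tau}\eps$ and, by \eqref{Bunif}, $|u-\bar u|_t\le C|u|_t^2$. For large $\tau$, a continuity argument gives $|u|_t\le Ce^{\Lambda\tau}\eps$. Therefore,
\[
\|u(2T_\tau)\|_V\le C\tau^{1/16}e^{-\tau}\eps+Ce^{2\Lambda\tau}\eps^2\le e^{-\tau/2}\eps=e^{-(2\Lambda+1)\sigma\tau},
\qquad\sigma:=1+\frac1{4\Lambda+2}.
\]

We may assume that $u(T_1/2)\neq0$. Define $\tau_0$ by $e^{-(2\Lambda+1)\tau_0}=\|u(T_1/2)\|_V$ and repeat this step on consecutive intervals, with $\tau_j=\sigma^j\tau_0$. If $\delta_0$ is small, then $\tau_0$ is large and the total length $2\sum_j\tau_j^{-1/8}$ is less than $T_1/2$. The resulting control has norm at most
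\[
\sum_je^{-(\Lambda+1)\tau_j}\le Ce^{-(\Lambda+1)\tau_0}\le C\|y_0-\hat y_0\|_V^{1/2}.
\]
Since $u$ is continuous with values in $H$, it vanishes at the limit of these intervals. From then on we take $v=0$. \qed

\subsection{Two interior Carleman estimates}
Let $\om_0$ be a ball with $\overline\om_0\subset\om$. By \cite[Lemma~1.1]{FI}, there exists $\eta\in C^\infty(\overline\Om)$ with $0<\eta\le1$ in $\Om$, $\eta=0$ on $\Gamma$ and $\nabla\eta\ne0$ in $\overline\Om\setminus\om_0$. For $\lambda,\tau\ge1$, we set
\[
\xi=\tau e^{\lambda\eta},\qquad\rho=e^{\xi-\tau}.
\]
In the rest of this section, $\|\cdot\|_2$ and $\|\cdot\|_{2,\om_0}$ are the norms of $L^2(\Om\times(0,T_\tau))$ and $L^2(\om_0\times(0,T_\tau))$.

The first estimate below is classical. We include the computation because we need it with no upper bound on the potential $\beta$.

\begin{lemma}\label{L-car}
There exist $C_1$ and $\lambda_1$, depending only on $\Om$, $\om_0$ and $\eta$, such that the following holds for $\lambda\ge\lambda_1$ and $\tau\ge\tau_1(\lambda)$. Let $u\in L^2(0,T_\tau;H^2(\Om))$ have compact support in $\Om\times(0,T_\tau)$.

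\textup{a)} If $j\in\{0,1\}$, $ju_t\in L^2$ and $\beta\in C^1([0,T_\tau])$ satisfies $\beta\ge-\tau^{3/2}$ and $|\beta'|\le\tau^2$, then
\begin{equation}\label{car1}
\lambda^2\|\xi^{3/2}\rho u\|_2+\lambda^{1/2}\|\xi^{1/2}\rho\nabla u\|_2
\le C_1\|\rho(ju_t-\Delta u+\beta u)\|_2+C_1\lambda^2\|\xi^{3/2}\rho u\|_{2,\om_0}.
\end{equation}

\textup{b)} For every $\alpha>0$,
\begin{equation}\label{car2}
\|\rho u\|_2\le C_1\|\xi^{1/2}\rho(u-\alpha^2\Delta u)\|_2+C_1\alpha^2\lambda^2\|\xi^2\rho u\|_{2,\om_0}.
\end{equation}
\end{lemma}

\begin{proof}
a) With $U=\rho u$, we have $\rho(ju_t-\Delta u+\beta u)=M_1U+M_2U$, where
\[
M_1=-\Delta-|\nabla\xi|^2+\beta,\qquad M_2=j\partial_t+2\nabla\xi\cdot\nabla+\Delta\xi .
\]
Let $m=(4\|D^2\eta\|_\infty+1)\lambda\xi$. Integration by parts gives
\begin{align*}
2\iint M_1U\,M_2U+\iint mU\,M_1U
={}&\iint\big(4D^2\xi(\nabla U,\nabla U)+m|\nabla U|^2\big)\\
&+\iint\big(4D^2\xi(\nabla\xi,\nabla\xi)-m|\nabla\xi|^2\big)U^2\\
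&+\iint\big(m\beta-j\beta'-\Delta^2\xi-\tfrac12\Delta m\big)U^2 .
\end{align*}
The left-hand side is at most $\|M_1U+M_2U\|_2^2+\frac14\|mU\|_2^2$. Since $D^2\xi=\lambda^2\xi\,\nabla\eta\otimes\nabla\eta+\lambda\xi D^2\eta$, the three integrands on the right are bounded from below by
\[
\lambda\xi|\nabla U|^2,\qquad(4\lambda^4|\nabla\eta|^4-C\lambda^3)\xi^3U^2,\qquad-C(\lambda)\tau^{5/2}U^2 .
\]
We take first $\lambda$ and then $\tau$ large. As $\rho\nabla u=\nabla U-\lambda\xi U\nabla\eta$, we obtain \eqref{car1}.

b) Let $f=u-\alpha^2\Delta u$. We apply \eqref{car1} to $\tilde u=\xi^{1/2}u$, with $j=0$ and $\beta=\alpha^{-2}$. The commutator $[\Delta,\xi^{1/2}]u$ is bounded by $C(\lambda|\nabla\tilde u|+\lambda^2|\tilde u|)$ and is absorbed for large $\tau$. Thus
\[
\alpha^2\lambda^2\|\xi^2U\|_2\le C\|\xi^{1/2}\rho f\|_2+C\alpha^2\lambda^2\|\xi^2U\|_{2,\om_0},
\]
with $C$ independent of $\lambda$. On the other hand,
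\[
\iint\rho f\,U=\alpha^2\|\nabla U\|_2^2+\iint(1-\alpha^2|\nabla\xi|^2)U^2,
\]
so that $\|U\|_2\le\|\rho f\|_2+C\alpha^2\lambda^2\|\xi^2U\|_2$. This proves \eqref{car2}, after enlarging $C_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{P-obs}}
As is usual for the Stokes system (see for instance \cite{IPY}), we eliminate the pressure by taking the curl. The parameter $\lambda$ will be fixed in Step~2, in terms of $K_1$. In this proof, $C$ may depend on $\lambda$, $K_1$ and $\alpha_0$, but not on $\alpha$ or $\tau$. The letter $p$ denotes an absolute exponent that may change from line to line. We write
\[
I=\|\varphi(0)\|,\qquad O=\|\varphi\|_{L^2(\om\times(0,T_\tau))}.
\]
The energy estimate gives $\|\varphi\|_{L^2(V)}+O\le CI$, as well as $\|\varphi(T_\tau)\|\le C\|\varphi(t)\|$ for all $t$.

\smallskip
\textsc{Step 1: Cut-off in time.}
Let $\ell(t)=16(e^\lambda+2)(t/T_\tau-1/2)^2$. Let $\vartheta\in C_c^\infty(0,T_\tau)$ satisfy $0\le\vartheta\le1$, $\vartheta=1$ on $[T_\tau/4,3T_\tau/4]$ and $|\vartheta'|\le C/T_\tau$. Then $\Phi=\vartheta e^{-\tau\ell}\varphi$ solves
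\[
\Phi_t+\beta\Phi+A\Phi+L^*\Phi=r,\qquad\beta:=\tau\ell',\quad r:=\vartheta'e^{-\tau\ell}\varphi .
\]
We have $|\beta|\le C\tau^{9/8}$ and $|\beta'|\le C\tau^{5/4}$, so Lemma~\ref{L-car} applies for large $\tau$. Moreover,
\begin{equation}\label{rsmall}
\|r\|_{L^2(V)}\le C\tau^pe^{-(e^\lambda+2)\tau}I .
\end{equation}
The energy estimate and the $L^2$ regularity of the Stokes system yield
\begin{equation}\label{Phi}
\|\nabla\Phi\|_2\le C\big(\tau^{9/16}\|\Phi\|_2+\|r\|_2\big),\qquad
\|\Phi_t\|_2+\|\Phi\|_{L^2(H^2)}\le C\big(\tau^{9/8}\|\Phi\|_2+\|r\|_2\big).
\end{equation}
In particular, all these norms are at most $C\tau^pI$.

Put $F_i=F_i(\Phi)$, $w=\curl\Phi$ and $\chi=\curl GPF_1$. In $\Om\times(0,T_\tau)$, we have
\begin{equation}\label{three}
\left\{
\begin{aligned}
-\Delta\Phi&=\curl w,\\
w_t-\Delta w+\beta w&=-\curl F_0-\chi+\curl r,\\
\chi-\alpha^2\Delta\chi&=\curl F_1 .
\end{aligned}\right.
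\end{equation}
Furthermore, \eqref{G2} gives
\begin{equation}\label{chi}
\alpha^2\|\chi\|_{L^2(H^1)}\le C\|\nabla\Phi\|_2 .
\end{equation}

\smallskip
\textsc{Step 2: Estimates away from the wall.}
Let $\psi=e^{\lambda\eta}-1$, so that $\rho=e^{\tau\psi}$, and let $\delta=\tau^{-3/4}$. Choose $\zeta\in C_c^\infty(\Om)$ with $0\le\zeta\le1$, $\zeta=1$ where $\psi\ge\delta$ and $|D^j\zeta|\le C\delta^{-j}$ for $j=1,2$. On the support of $\nabla\zeta$ we have $\rho\le e^{\tau\delta}$. We introduce $U=\rho\zeta\Phi$ and
\begin{gather*}
X=\tau^2\|U\|_2+\|U\|_{L^2(H^2)},\qquad Y=\lambda^{1/2}\|\xi^{1/2}\rho\nabla(\zeta w)\|_2,\\
O_1=\|\Phi\|_{2,\om_0}+\|w\|_{2,\om_0}+\alpha^2\|\chi\|_{2,\om_0},\\
\cE=e^{\tau\delta}\|\Phi\|_{L^2(H^2)}+e^{(e^\lambda-1)\tau}\big(\|r\|_{L^2(V)}+O_1\big).
\end{gather*}
By \eqref{three} and interior regularity, Lemma~\ref{L-car} can be applied to $\zeta\Phi$, $\zeta w$ and $\zeta\chi$. The local terms, the term $\curl r$ and all the terms containing a derivative of $\zeta$ are bounded by $C\tau^p\cE$. For the commutator $\alpha^2[\Delta,\zeta]\chi$, this follows from \eqref{chi}.

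First, we apply \eqref{car1} to $\zeta\Phi$, with $j=0$ and $\beta=0$, and multiply by $\tau^{1/2}$. Since
\[
\|U\|_{L^2(H^2)}\le C\|\Delta U\|_2\le C\big(\|\rho\Delta(\zeta\Phi)\|_2+\tau\|\rho\nabla(\zeta\Phi)\|_2+\tau^2\|U\|_2\big),
\]
we find that
\begin{equation}\label{XY}
X\le CY+C\tau^p\cE .
\end{equation}
Next, we apply \eqref{car1} to $\zeta w$, with $j=1$, and \eqref{car2} to $\zeta\chi$. This gives
\begin{equation}\label{YF}
Y\le(C_1+C_1^2)\sum_{i=0,1}\|\xi^{1/2}\rho\zeta\curl F_i\|_2+C\tau^p\cE .
\end{equation}
By \eqref{F01}, $\curl F_i=-(W_i\cdot\nabla)w+R_i$, where $W_0=a\hat z$, $W_1=b\hat y+c\hat z$ and
\[
|R_i|\le C\big(|\nabla\hat y|+|\nabla\hat z|\big)|\nabla\Phi|+C\big(|D^2\hat y|+|D^2\hat z|\big)|\Phi| .
\]
By interpolation, $\|U\|_{L^2(H^s)}\le C\tau^{s-2}X$ for $0\le s\le2$. Using \eqref{emb}, \eqref{hyp}, H\"older's inequality and the embeddings $H^{1/4}\hookrightarrow L^{12/5}$ and $H^{5/4}\hookrightarrow L^{12}$, we get
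\[
\|\rho\zeta R_i\|_2\le C\big(\|U\|_{L^2(H^{5/4})}+\tau\|U\|_{L^2(H^{1/4})}\big)+C\tau^p\cE\le C\tau^{-3/4}X+C\tau^p\cE .
\]
Hence \eqref{YF} becomes
\[
Y\le(C_1+C_1^2)\big(\|W_0\|_\infty+\|W_1\|_\infty\big)\lambda^{-1/2}\,Y+C\tau^{-1/4}X+C\tau^p\cE .
\]
We now fix $\lambda$, in terms of $K_1$, so that the coefficient of $Y$ on the right is at most $1/2$. In view of \eqref{XY}, we conclude that $X\le C\tau^p\cE$ for large $\tau$.

\smallskip
\textsc{Step 3: The layer along the wall.}
Since $\psi\ge\eta\ge C^{-1}\dist(\cdot,\Gamma)$, Hardy's inequality bounds the $L^2$ norm of $\Phi$ on $\{\psi\le2\delta\}$ by $C\delta\|\nabla\Phi\|_2$. On $\{\psi\ge2\delta\}$, we have $|\Phi|\le e^{-2\tau\delta}|U|$. Therefore,
\[
\|\Phi\|_2\le C\delta\|\nabla\Phi\|_2+C\tau^pe^{-\tau\delta}\|\Phi\|_{L^2(H^2)}+C\tau^pe^{(e^\lambda-1)\tau}\big(\|r\|_{L^2(V)}+O_1\big).
\]
Now $\delta\tau^{9/16}=\tau^{-3/16}$ and $\tau\delta=\tau^{1/4}$. Thus \eqref{Phi} allows us to absorb the first two terms, and
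\begin{equation}\label{almost}
\|\Phi\|_2\le C\tau^pe^{(e^\lambda-1)\tau}\big(\|r\|_{L^2(V)}+O_1\big).
\end{equation}

\smallskip
\textsc{Step 4: The local terms.}
We claim that
\begin{equation}\label{O1}
O_1\le C\tau^pO^{1/8}I^{7/8}.
\end{equation}
Clearly $\|\Phi\|_{2,\om_0}\le O$ and, by interpolation, $\|w\|_{2,\om_0}\le C\tau^p(OI)^{1/2}$. To estimate $\chi$, take $\kappa\in C_c^\infty(\om)$ with $\kappa=1$ on $\om_0$, and denote by $|\cdot|_*$ the norm of the Hilbert space $L^2(0,T_\tau;H^{-3}(\R^N))$. Since $\|F_0\|_{H^{-1}(\om)}\le C\|\Phi\|_{L^2(\om)}$, the second equation in \eqref{three} can be written as
\[
\kappa\chi=-(\kappa w)_t+h,\qquad|\kappa w|_*+|h|_*\le C\tau^pO .
\]
For $\theta\in H^3(\R^N)$, we have $\langle\kappa\chi_t,\theta\rangle=\langle\partial_tF_1,G\curl(\kappa\theta)\rangle$. As $G$ is a contraction in $V$ and
\[
\|\partial_tF_1\|_{H^{-1}(\Om)}\le C\big(\|\hat y_t\|\,\|\Phi\|_{H^2}+\|A\hat y\|\,\|\Phi_t\|\big),
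\]
we get $|\kappa\chi_t|_*\le C\tau^pI$. An integration by parts in time gives
\[
|\kappa\chi|_*^2\le|\kappa w|_*|\kappa\chi_t|_*+|h|_*|\kappa\chi|_*,
\]
whence $|\kappa\chi|_*\le C\tau^p(OI)^{1/2}$. Interpolating with \eqref{chi}, we obtain
\[
\alpha^2\|\kappa\chi\|_2\le C\big(\alpha_0^2|\kappa\chi|_*\big)^{1/4}\big(\alpha^2\|\chi\|_{L^2(H^1)}\big)^{3/4}\le C\tau^pO^{1/8}I^{7/8}.
\]
This proves \eqref{O1}.

\smallskip
\textsc{Step 5: Conclusion.}
For $|t-T_\tau/2|\le T_\tau\tau^{-1/2}$, we have $\vartheta=1$ and $\tau\ell\le C$. Hence $\|\varphi(T_\tau)\|\le C\tau^p\|\Phi\|_2$. From \eqref{rsmall}, \eqref{almost} and \eqref{O1}, we deduce that
\[
\|\varphi(T_\tau)\|\le C\tau^pe^{-3\tau}I+C\tau^pe^{(e^\lambda-1)\tau}O^{1/8}I^{7/8}.
\]
Young's inequality gives \eqref{obs}. \qed

\section{Global exact controllability to the trajectories}\label{S4}

In this section $\alpha>0$ is fixed, and the constants may depend on it. For $y_0,y_1\in H$, we write $y_0\go y_1$ if, for every $\eps>0$, there exist a time $t_1\in[0,\eps)$ and a control such that the solution to \eqref{AM} satisfies $\|y(t_1)-y_1\|<\eps$. We will prove the following:

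\begin{propo}\label{P-app}
For all $y_0,y_1\in H$, one has $y_0\go y_1$.
\end{propo}

Let us first see that this implies Theorem~\ref{T-global}. Let $K$ be the maximum of $\|\hat y\|_V$ on $[T/4,T/2]$, and let $\eps\in(0,1)$. Since $y_0\go\hat y_0$ and $\hat y$ is continuous, we can achieve $\|y(t_1)-\hat y(t_1)\|\le\eps$ at some $t_1<T/4$. We then switch the control off. By Proposition~\ref{wp}, there exists $t_2\in(T/4,T/2)$ with $\|y(t_2)-\hat y(t_2)\|_V\le C\eps$, where $C$ is independent of $\eps$. For small $\eps$, Theorem~\ref{T-local} applies on $(t_2,t_2+T/2)$, and we get \eqref{goal}. To approach a given $y_1\in H$ at time $T$, we drive the state to zero at time $T/2$, wait, and use that $0\go y_1$.

\subsection{Fast motions}
The formalism that follows is in the spirit of \cite{AS,GHM}. The set of $y_1$ such that $y_0\go y_1$ is closed. Since solutions depend continuously on the initial state, the relation $\go$ is transitive. For the same reason, $y_0\go y_1$ whenever $y_1$ can be approached from $y_0$ by finite chains of relations $\go$ and free evolutions of arbitrarily small total duration. Consequently,
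\[
\cC=\{u\in H:\ y\go y+su\ \text{ for all }y\in H,\ s\ge0\}
\]
is a closed convex cone, and $\cN=\cC\cap(-\cC)$ is a closed subspace. Our aim is to show that $\cC=H$.

Assume for the moment that $c=0$. Let $g\in\cV(\om)$ and $Z=Gg$. The field $Z$ is smooth in $\overline\Om$, is solenoidal and vanishes on $\Gamma$. Let $X_s$ be its flow. The maps $u\mapsto(DX_s\,u)\circ X_{-s}$ form a $C_0$-group on $H$ that leaves $\cV(\Om)$ invariant. Hence $\cV(\Om)$ is a core for its generator. The domain of the generator contains all $u\in H\cap C^\infty(\overline\Om)^N$, and it maps such a field to $(u\cdot\nabla)Z-(Z\cdot\nabla)u$. For these fields,
\[
B(g,u)=a\big((Z\cdot\nabla)u-(u\cdot\nabla)Z\big)+P\big((a+b)(u\cdot\nabla)Z+d(\nabla Z)^Tu\big),
\]
and the last term is a bounded operator on $H$. Thus $B(g,\cdot)$ extends to the generator $B_g$ of a $C_0$-group on $H$. Again, $\cV(\Om)$ is a core and the smooth fields of $H$ belong to the domain.

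\begin{lemma}\label{L-moves}
\textup{a)} For all five models, $Pf\in\cN$ for every $f\in C_c^\infty(\om)^N$.

\textup{b)} If $c=0$, then $e^{-sB_g}\cN\subset\cN$ for all $g\in\cV(\om)$ and $s\in\R$.

\textup{c)} For the Bardina model, $-B(u,u)\in\cC$ for every $u\in\cN$.
\end{lemma}

\begin{proof}
a) Take $v=f/t_1$ on $(0,t_1)$. By \eqref{Balpha}, the nonlinear term in Duhamel's formula is at most $Ct_1^{1/2}\sup_t\|y(t)\|^2$. Hence $y$ remains bounded and $y(t_1)\to y_0+Pf$ as $t_1\to0$.

\smallskip
b) Since $B_{sg}=sB_g$ for $s\neq0$, it suffices to prove that $y_0\go e^{-B_g}y_0$ for all $y_0$ and $g$. Indeed, for $u\in\cN$ and $y\in H$ we then have
\[
y\go e^{sB_g}y\go e^{sB_g}y+u\go y+e^{-sB_g}u .
\]
Fix $\theta\in C_c^\infty(0,1)$ with integral $1$, and put $\bar u(s)=\exp\big(-(\int_0^s\theta)B_g\big)y_0$. Given a small $\eps>0$, there exists a finite sum $\tilde u(s)=\sum_kc_k(s)u_k$, with smooth $c_k$ and $u_k\in\cV(\Om)$, such that
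\[
\|\tilde u(s)-\bar u(s)\|+\|\tilde u'(s)+\theta(s)B_g\tilde u(s)\|\le\eps\qquad\forall s\in[0,1].
\]
To see this, replace $y_0$ by a nearby element of $D(B_g^2)$, so that $\bar u\in C^1([0,1];D(B_g))$, and use that $\cV(\Om)$ is a core.

For large $\lambda$, $0<t<1/\lambda$ and $s=\lambda t$, we take
\[
v=\lambda^2\theta'g-\lambda\theta\Delta g+\lambda^2\theta^2\,\fb(g,g)+\lambda\theta\,\fb(\tilde u,g).
\]
This control is supported in $\supp g$, because $c=0$. Write the solution as $y(t)=\lambda\theta(s)g+\tilde u(s)+w(s)$. Then $\|w(0)\|\le\eps$ and
\[
w_s+\theta\big(B(g,w)+B(w,g)\big)+\lambda^{-1}Aw=-(\tilde u'+\theta B_g\tilde u)-\lambda^{-1}\big(A\tilde u+B(\tilde u+w,\tilde u+w)\big).
\]
We have $|(B(g,w)+B(w,g),w)|\le C\|w\|^2$. Thus, by \eqref{Balpha}, as long as $\|w\|\le1$,
\[
\frac{d}{ds}\|w\|^2\le C\|w\|^2+\eps^2+\frac{C(\tilde u)}\lambda,
\]
where the first constant is independent of $\eps$ and $\lambda$. For large $\lambda$, we obtain $\|y(1/\lambda)-e^{-B_g}y_0\|\le C\eps$, as desired.

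\smallskip
c) In this case, $B$ is bounded from $H\times H$ into $H$. Let $t_\lambda=\lambda^{-2}$ and $t_\lambda'=t_\lambda+\lambda^{-1/2}$. Starting from $y_0$, we add $\lambda u$, evolve freely until $t_\lambda$, subtract $\lambda u$, and evolve freely until $t_\lambda'$. The last stage is needed because $u$ may not vanish on $\Gamma$. The resulting path satisfies
\[
y(t)=e^{-tA}y_0+u_\lambda(t)-\int_0^te^{-(t-s)A}B(y,y)\,ds,
\]
where $u_\lambda(t)=\lambda e^{-tA}u$ for $t<t_\lambda$ and $u_\lambda(t)=\lambda e^{-(t-t_\lambda)A}(e^{-t_\lambda A}-Id)u$ for $t>t_\lambda$. By the spectral theorem, $\|u_\lambda(t_\lambda')\|\le\lambda^{-1/2}\|u\|$ and
\[
\|u_\lambda-\lambda u1_{(0,t_\lambda)}\|^2_{L^2(0,\infty;H)}
=\frac1{t_\lambda}\int_0^{t_\lambda}\|e^{-tA}u-u\|^2dt+\frac1{2t_\lambda}\|A^{-1/2}(Id-e^{-t_\lambda A})u\|^2\to0 .
\]
The integral equation shows that $y-u_\lambda$ is bounded in $H$ on $(0,t_\lambda')$, uniformly for large $\lambda$. Hence $y-\lambda u1_{(0,t_\lambda)}\to0$ in $L^2(0,t_\lambda';H)$, and so $B(y,y)-\lambda^2B(u,u)1_{(0,t_\lambda)}\to0$ in $L^1(0,t_\lambda';H)$. It follows that $y(t_\lambda')\to y_0-B(u,u)$. It remains to replace $u$ by $\sqrt s\,u$.
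\end{proof}

\subsection{Products of harmonic and filtered fields}
Let $k=1/\alpha$ and $\mathcal L=\Delta-k^2$. With the usual notation for Bessel functions, we put
\[
S(s)=K_0(k\sqrt s)\quad\text{if }N=2,\qquad S(s)=\frac{e^{-k\sqrt s}}{\sqrt s}\quad\text{if }N=3 .
\]
This function is holomorphic in $\mathbb C\setminus(-\infty,0]$ and satisfies
\begin{equation}\label{ode}
4sS''+2NS'=k^2S .
\end{equation}
Given a pole $\bar x\in\R^N$ and a unit vector $e$, we write $X=x-\bar x$ and $\partial_e=e\cdot\nabla$, and we define $h$, $\Psi$ and $Z$ by
\begin{equation}\label{sing}
\nabla h=\frac X{|X|^N},\qquad\Psi=S(|X|^2),\qquad Z=\Psi e-\alpha^2\nabla\partial_e\Psi .
\end{equation}
For $x\ne\bar x$, we have $\Delta h=0$, $\mathcal L\Psi=0$, $Z-\alpha^2\Delta Z=0$ and $\nabla\cdot Z=0$.

\begin{lemma}\label{L-prod}
Let $(b',d')\ne(0,0)$. Let $\varphi\in H$, extended by zero to $\R^N$, vanish in the ball $B_r(x_0)$, and put
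\[
J(W,Y)=\int\varphi\cdot\big(b'\,(Y\cdot\nabla)W+d'\,(\nabla W)^TY\big)\,dx .
\]
Assume that, for every $\bar x\in B_{r/4}(x_0)$ and every unit vector $e$, there exists $M$ such that
\begin{equation}\label{Jsmall}
|J(\partial^\gamma Z,\nabla\partial^\gamma h)|\le M\,(l!)^2(4r)^{-2l}\qquad\text{whenever }|\gamma|=l\ge1 .
\end{equation}
Then $\varphi=0$ in $B_{3r}(x_0)$.
\end{lemma}

\begin{proof}
\textsc{Step 1: A moment identity.}
Let $s=|X|^2$. The symbol $\equiv$ will mean equality up to the gradient of a smooth function in $\R^N\setminus\{\bar x\}$. Such gradients are orthogonal to $\varphi$. For instance, for any smooth $F$,
\begin{equation}\label{grad}
F(s)\,e\equiv-2F'(s)(e\cdot X)X .
\end{equation}
For $l\ge0$, we introduce
\[
m_l=S^{(l)}(s)\,(e\cdot X)\,\nabla h,\qquad\mu_l(\bar x)=\int\varphi\cdot m_l\,dx .
\]
Let $F=S^{(l)}$. Differentiating \eqref{ode} $l$ times, we find that $\mathcal L\big(F(s)\,e\cdot X\big)=4(1-l)F'(s)\,e\cdot X$. Also, since $(D^2h)X=(1-N)\nabla h$,
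\[
2D^2h\,\nabla\big(F(s)\,e\cdot X\big)=2F(s)\nabla\partial_eh+4(1-N)m_{l+1}\equiv-4N\,m_{l+1}.
\]
As $\nabla h$ is harmonic, we get $\mathcal Lm_l\equiv-4(l+N-1)m_{l+1}$. Letting $\mathcal L$ act on the variable $\bar x$, this means that
\begin{equation}\label{rec}
\mathcal L\mu_l=-4(l+N-1)\,\mu_{l+1}.
\end{equation}

We now compute $f(\bar x):=J(Z,\nabla h)$. We have
\[
(\nabla h\cdot\nabla)Z=(\nabla h\cdot\nabla\Psi)e-\alpha^2(D^2\partial_e\Psi)\nabla h,\qquad
(\nabla Z)^T\nabla h=\partial_eh\,\nabla\Psi-\alpha^2(D^2\partial_e\Psi)\nabla h .
\]
By \eqref{ode} and \eqref{grad},
\begin{align*}
\partial_eh\,\nabla\Psi&=\partial_e\Psi\,\nabla h=2m_1,\\
(\nabla h\cdot\nabla\Psi)e&=2s^{1-N/2}S'(s)\,e\equiv4(N-1)m_1-k^2m_0,\\
(D^2\partial_e\Psi)\nabla h&\equiv-(D^2h)\nabla\partial_e\Psi=-\tfrac12\mathcal L(\partial_e\Psi\,\nabla h)=-\mathcal Lm_1 .
\end{align*}
Using \eqref{rec} with $l=0$, we conclude that $f=q(\mathcal L)\mu_0$, where
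\[
q(t)=-b'(t+k^2)-\frac{d'\,t}{2(N-1)}-\frac{(b'+d')\alpha^2t^2}{4(N-1)} .
\]
This polynomial is not zero, because $(b',d')\ne(0,0)$.

\smallskip
\textsc{Step 2: Growth of the moments.}
If $\mathcal Lu_1=0$ and $\Delta u_2=0$, then $\mathcal L(u_1u_2)=2\sum_j\partial_ju_1\partial_ju_2$. Therefore,
\[
\mathcal L^lf=2^l\sum_{j_1,\dots,j_l=1}^NJ(\partial_{j_1}\cdots\partial_{j_l}Z,\nabla\partial_{j_1}\cdots\partial_{j_l}h).
\]
Fix $\bar x\in B_{r/4}(x_0)$. By \eqref{Jsmall}, for $l\ge1$,
\[
|q(\mathcal L)\mathcal L^l\mu_0(\bar x)|\le M\varpi_l,\qquad\varpi_l:=(l!)^2\Big(\frac N{8r^2}\Big)^l .
\]
Thus the numbers $\mathcal L^l\mu_0(\bar x)$ satisfy a nontrivial linear recurrence with constant coefficients and a right-hand side of size $\varpi_l$. We solve it for the term of highest index. Since $\varpi_{l+1}/\varpi_l\to\infty$, induction gives $|\mathcal L^l\mu_0(\bar x)|\le M'\varpi_l$ for all $l$. By \eqref{rec}, $|\mathcal L^l\mu_0|\ge4^l\,l!\,|\mu_l|$. As $N\le3$, we obtain
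\begin{equation}\label{mom}
|\mu_l(\bar x)|\le M'\,l!\,(9r^2)^{-l}.
\end{equation}

\smallskip
\textsc{Step 3: Spherical means.}
In polar coordinates,
\[
\mu_l(\bar x)=\int_0^\infty\nu(s)S^{(l)}(s)\,ds,\qquad
\nu(s):=\frac12\int_{|\theta|=1}\big(\varphi(\bar x+\sqrt s\,\theta)\cdot\theta\big)(e\cdot\theta)\,d\theta .
\]
The function $\nu$ is real and square integrable, and has compact support in $(0,\infty)$. Hence
\[
\mathcal I(t)=\int_0^\infty\nu(s)S(s+t)\,ds
\]
is holomorphic near $0$ and in the upper half-plane, and $\mathcal I^{(l)}(0)=\mu_l(\bar x)$. By \eqref{mom}, its Taylor series converges for $|t|<9r^2$. The coefficients are real, so $\operatorname{Im}\mathcal I(-t+i\eps)\to0$ as $\eps\to0^+$, for $0<t<9r^2$.

On the other hand, $S(\cdot+i\eps)$ converges in $L^1_{\rm loc}(\R)$. Its limit is real on $(0,\infty)$, and its imaginary part at $-t<0$ is $-j(t)$, where
\[
j(t)=\frac\pi2J_0(k\sqrt t)\quad\text{if }N=2,\qquad j(t)=\frac{\cos(k\sqrt t)}{\sqrt t}\quad\text{if }N=3 .
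\]
It follows that $\int_0^t\nu(s)j(t-s)\,ds=0$ for almost every $t\in(0,9r^2)$. Titchmarsh's theorem \cite{Tit} asserts that, in this situation, $\nu$ and $j$ vanish almost everywhere on intervals $(0,t_1)$ and $(0,t_2)$ with $t_1+t_2\ge9r^2$. Since $j>0$ near $0$, we get $\nu=0$ on $(0,9r^2)$.

\smallskip
\textsc{Step 4: Moving the pole.}
Let $\mathcal D$ be the set of smooth functions on $[0,\infty)$ with compact support in $[0,9r^2)$. Since $e$ is arbitrary, Step~3 and \eqref{grad} give
\[
\int\varphi(x)F(|x-\bar x|^2)\,dx=0\qquad\forall F\in\mathcal D,\ \forall\bar x\in B_{r/4}(x_0).
\]
We finish as in the classical proof of the support theorem for the Radon transform \cite{Hel}. Differentiation maps $\mathcal D$ onto itself. Thus, differentiating with respect to $\bar x$ at $x_0$, we find by induction on $|\gamma|$ that
\[
\int\varphi(x)(x-x_0)^\gamma F(|x-x_0|^2)\,dx=0\qquad\forall\gamma,\ \forall F\in\mathcal D .
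\]
By the density of polynomials, $\varphi=0$ in $B_{3r}(x_0)$.
\end{proof}

\subsection{Proof of Proposition~\ref{P-app}}
Let
\[
\cC^\circ=\{\varphi\in H:(\varphi,u)\le0\ \ \forall u\in\cC\},
\]
and let $U$ be the largest open subset of $\Om$ on which all the elements of $\cC^\circ$ vanish. By the bipolar theorem, $\cN=(\cC^\circ)^\perp$. Hence, for any open set $O\subset\Om$,
\begin{equation}\label{UN}
O\subset U\iff Pf\in\cN\quad\forall f\in C_c^\infty(O)^N .
\end{equation}
In particular, $\om\subset U$ by Lemma~\ref{L-moves}. If $U=\Om$, then $\cC^\circ=\{0\}$ and $\cC=H$, as desired. Assume therefore that $U\neq\Om$, and let $U_0$ be the connected component of $U$ that contains $\om$. There exists $x_*\in\Om\cap\partial U_0$, and $x_*\notin U$. We will reach a contradiction for each model.

\smallskip
\textsc{a) The Navier--Stokes-$\alpha$ model.}
Let $g\in\cV(\om)$ and $Z=Gg$, and let $X_s$ be the flow of $Z$. For $f\in C_c^\infty(U)^N$, the field $f_s=(DX_{-s})^T(f\circ X_{-s})$ satisfies
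\[
\partial_sf_s+(Z\cdot\nabla)f_s+(\nabla Z)^Tf_s=0 .
\]
Since $(Z\cdot\nabla)\nabla p+(\nabla Z)^T\nabla p=\nabla(Z\cdot\nabla p)$ for any smooth $p$, we have $Pf_s=e^{-sB_g}Pf\in\cN$. Every element of $C_c^\infty(X_s(U))^N$ is of the form $f_s$. Thus, by \eqref{UN}, $U$ is invariant under all these flows.

We claim that the vectors $(Gg)(x_*)$, with $g\in\cV(\om)$, span $\R^N$. Otherwise, they are orthogonal to some $e\ne0$. By \eqref{G2}, there exists $W\in H$ with $(Gg)(x_*)\cdot e=(W,g)$ for all $g\in H$. Taking $g=\psi-\alpha^2\Delta\psi$ with $\psi\in\cV(\Om)$, we see that
\[
(1-\alpha^2\Delta)\curl W=\curl(e\,\delta_{x_*})\quad\text{in }\Om .
\]
Moreover, $\curl W=0$ in $\om$ and hence, by analyticity, in the connected set $\Om\setminus\{x_*\}$. So $\curl W$ is a finite combination of derivatives of $\delta_{x_*}$. The left-hand side above is then either zero or of order at least two, while the right-hand side has order exactly one. This proves the claim.

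By the inverse function theorem, the points obtained from $x_*$ by composing $N$ such flows fill a neighborhood of $x_*$. One of them lies in $U$. Hence $x_*\in U$, which is absurd.

\smallskip
\textsc{b) Test fields for the other four models.}
We will apply Lemma~\ref{L-prod} with
\[
(b',d')=(b+c,\ d-a-c).
\]
This pair is $(1,-1)$ for the Bardina and Navier--Stokes-$\overline\omega$ models, $(1,0)$ for the modified Leray-$\alpha$ model and $(0,-1)$ for the Leray-$\alpha$ model.

Choose $R$ with $B_{3R}(x_*)\subset\Om$, and then $x_0\in U_0$ with $|x_0-x_*|\le10^{-7}R$. Let $r=\dist(x_0,\Om\setminus U)$, so that $0<r\le10^{-7}R$ and $B_r(x_0)\subset U_0$. It suffices to check \eqref{Jsmall} for every $\varphi\in\cC^\circ$. Indeed, Lemma~\ref{L-prod} then gives $B_{3r}(x_0)\subset U$, contrary to the definition of $r$.

Fix $\varphi\in\cC^\circ$, $\bar x\in B_{r/4}(x_0)$ and a unit vector $e$, and let $D=B_{r/2}(\bar x)$. For $|\gamma|=l\ge1$, we use the fields in \eqref{sing} to define
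\[
Y_1=\partial^\gamma Z,\qquad Y_2=\nabla\partial^\gamma h,\qquad\Theta_l=l!\,(10/r)^l,\qquad\theta_l=l!\,(10/R)^l .
\]
Below, $M$ denotes constants independent of $\gamma$. The fields $Z$ and $\nabla h$ extend holomorphically to the complex ball of radius $|X|/4$ around each $x\neq\bar x$. We have $|X|\ge3r/4$ on $\supp\varphi$ and $|X|\ge R$ on $\Gamma$. By Cauchy's inequalities, $Y_1$, $Y_2$ and their derivatives up to order three are bounded by $M\Theta_l$ on $\supp\varphi$ and by $M\theta_l$ on $\Gamma$.

Both fields are solenoidal away from $\bar x$. Their flux around $\bar x$ is zero, since it is a derivative with respect to $\bar x$ of a constant. Cutting off near $\bar x$ and solving a divergence equation in $D$, we find smooth solenoidal fields $\tilde Y_i$ that coincide with $Y_i$ outside a compact subset of $D$. Notice that
\[
\tilde Y_1-\alpha^2\Delta\tilde Y_1\in\cV(D),\qquad\Delta\tilde Y_2\in\cV(D),
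\]
and that $\tilde Y_2$ is the sum of a smooth gradient and a field in $C_c^\infty(D)^N$.

To correct the boundary values, we solve
\[
Y_i^\flat-\alpha^2\Delta Y_i^\flat+\nabla\pi_i=0,\quad\nabla\cdot Y_i^\flat=0\quad\text{in }\Om,\qquad Y_i^\flat=Y_i\quad\text{on }\Gamma,
\]
and we let $h^\flat$ be harmonic in $\Om$, with the same normal derivative on $\Gamma$ as $\partial^\gamma h$. Elliptic estimates give
\begin{equation}\label{flat}
\|Y_i^\flat\|_{C^1(\overline\Om)}+\|\nabla h^\flat\|_{C^1(\overline\Om)}\le M\theta_l .
\end{equation}
We have $\tilde Y_i-Y_i^\flat=GP(\tilde Y_i-\alpha^2\Delta\tilde Y_i)$ and $\tilde Y_2-\nabla h^\flat=P\tilde Y_2$. Hence, by \eqref{UN},
\begin{equation}\label{adm}
W_1:=\tilde Y_1-Y_1^\flat\in G\cV(D)\subset G\cN,\qquad W_2:=\tilde Y_2-Y_2^\flat\in G\cN,\qquad u:=\tilde Y_2-\nabla h^\flat\in\cN .
\end{equation}
We are going to show that
\begin{equation}\label{Jfinal}
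|J(Y_1,Y_2)|\le M\Theta_l^{3/2}\theta_l^{1/2}.
\end{equation}
This implies \eqref{Jsmall}, since $100\,(r/R)^{1/2}\le1/16$.

\smallskip
\textsc{c) The modified Leray-$\alpha$, Navier--Stokes-$\overline\omega$ and Leray-$\alpha$ models.}
The field $u$ in \eqref{adm} is smooth. Differentiating $e^{-sB_g}u\in\cN$ at $s=0$, we obtain
\[
(\varphi,B(g,u))=0\qquad\forall g\in\cV(\om).
\]
Let us extend this identity to $g\in\cV(D)$. By \eqref{Balpha}, there exists $W\in H$ such that $(\varphi,B(g,u))=(W,g)$ for all $g\in H$. If $g=\psi-\alpha^2\Delta\psi$ with $\psi\in\cV(U_0)$, then $Gg=\psi$ and $\fb(g,u)$ is supported in $U_0$, so that $(W,g)=0$. Hence $(1-\alpha^2\Delta)\curl W=0$ in $U_0$. Since $\curl W$ vanishes in $\om$, it vanishes in $U_0$. Thus $W$ is a gradient in the ball $D$, and $(W,g)=0$ for all $g\in\cV(D)$.

We can now take $Gg=W_1$. Near $\supp\varphi$, the field $u$ is a gradient, and so
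\[
(W_1\cdot\nabla)u=\nabla(W_1\cdot u)-(\nabla W_1)^Tu .
\]
The identity $(\varphi,B(g,u))=0$ therefore reads $J(Y_1-Y_1^\flat,Y_2-\nabla h^\flat)=0$. By \eqref{flat}, $|J(Y_1,Y_2)|\le M\Theta_l\theta_l$, which is stronger than \eqref{Jfinal}.

\smallskip
\textsc{d) The Bardina model.}
Here we only have an inequality. By Lemma~\ref{L-moves}, the symmetric bilinear form
\[
\fq(W,W')=\int_\Om\varphi\cdot\big((W\cdot\nabla)W'+(W'\cdot\nabla)W\big)\,dx
\]
is nonnegative on $G\cN$. Since $Y_2$ is a gradient, we have
\[
\fq(Y_2,Y_2)=0,\qquad\fq(Y_1,Y_2)=J(Y_1,Y_2).
\]
Consequently, \eqref{flat} gives
\[
\fq(W_1,W_1)\le M\Theta_l^2,\qquad\fq(W_2,W_2)\le M\Theta_l\theta_l,\qquad|\fq(W_1,W_2)-J(Y_1,Y_2)|\le M\Theta_l\theta_l .
\]
The Cauchy--Schwarz inequality for $\fq$ on $G\cN$ now yields \eqref{Jfinal}.

This ends the proofs of Proposition~\ref{P-app} and Theorem~\ref{T-global}. \qed

\section{Uniform bounds and controllability in the limit}\label{S5}

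\begin{proof}[Proof of Theorem~\ref{T-unif}]
Suppose that the result is false. Then there exist $\alpha_n\in(0,\alpha_0]$ and data of norm at most $R$ for which no control of norm at most $n$ achieves \eqref{goal}. Denote the states and the targets by $y_n$ and $\hat y_n$.

We first use no control. By Lemma~\ref{L-good}, there exist $t_n\in(0,T/2)$ such that $y_n(t_n)$ and $\hat y_n(t_n)$ are bounded in $D(A)$. Passing to a subsequence, we may assume that
\[
\alpha_n\to\alpha\in[0,\alpha_0],\qquad y_n(t_n)\to y_*\quad\text{and}\quad\hat y_n(t_n)\to\hat y_*\quad\text{in }V .
\]
By Lemma~\ref{L-reg}, the system with parameter $\alpha$ has a strong uncontrolled solution $\hat y$, starting from $\hat y_*$, on an interval $[0,T_1]$ with $0<T_1\le T/4$. There exist a control $v$ and a strong solution $y$ to this system with $y(0)=y_*$ and $y(T_1)=\hat y(T_1)$. This follows from Theorem~\ref{T-global} and Proposition~\ref{wp} if $\alpha>0$, and from Theorem~\ref{T-HLZ} if $\alpha=0$.

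On $(t_n,t_n+T_1)$, we apply the control $v(\cdot,t-t_n)$ to the system with parameter $\alpha_n$. The ranges of $y$ and $\hat y$ are compact in $V$, so $G_{\alpha_n}\to G_\alpha$ uniformly on them. By Lemma~\ref{L-stab}, both $y_n(t_n+T_1)$ and $\hat y_n(t_n+T_1)$ converge in $V$ to $\hat y(T_1)$.

For large $n$, Theorem~\ref{T-local} gives a control of norm at most $1$ that makes the two states coincide after a further time $T/4$. Here it is essential that $\delta_0$ is independent of $\alpha$. We have thus achieved \eqref{goal} with a control of norm at most $\|v\|_{L^2(\om\times(0,T_1))}+1$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-limit}]
By \eqref{vunif} and \eqref{energy}, $z_\alpha$ is bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$ and
\[
\|y_\alpha-z_\alpha\|_{L^2(Q)}=\alpha^2\|Az_\alpha\|_{L^2(Q)}\le C\alpha .
\]
For each model, $P\cF(z,z)=P(z\cdot\nabla)z$. Integrating by parts in the term with coefficient $a$, we get
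\begin{equation}\label{cons}
\big|\big(\cF(z_\alpha,y_\alpha)-(z_\alpha\cdot\nabla)z_\alpha,\psi\big)\big|\le C\|y_\alpha-z_\alpha\|\,\|z_\alpha\|_V\|A\psi\|\qquad\forall\psi\in D(A).
\end{equation}
Hence $(y_\alpha)_t$ and $(z_\alpha)_t=G_\alpha(y_\alpha)_t$ are bounded in $L^1(0,T;D(A)')$. By \cite[Corollary~4]{Sim}, along a sequence, $z_\alpha$ converges to some $y$ strongly in $L^2(Q)^N$ and weakly in $L^2(0,T;V)$. Then $y_\alpha\to y$ in $L^2(Q)^N$ as well, and we may assume that $v_\alpha\to v$ weakly.

For $\psi\in D(A)$ and $t\in[0,T]$,
\[
(y_\alpha(t),\psi)=(y_0,\psi)+\int_0^t\big[(v_\alpha1_\om,\psi)-(y_\alpha,A\psi)-(\cF(z_\alpha,y_\alpha),\psi)\big]\,ds .
\]
Thanks to \eqref{cons}, we can pass to the limit on the right. Thus $y$ is a weak solution to \eqref{NS}, and its weakly continuous representative satisfies $(y_\alpha(t),\psi)\to(y(t),\psi)$ for every $t$. After a further extraction, the same applies to $\hat y_\alpha$. Since $y_\alpha(T)=\hat y_\alpha(T)$, we obtain \eqref{goal}.
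\end{proof}

\section{Additional comments and questions}\label{S6}

\subsection{The one-dimensional case}
Theorem~\ref{T-unif} has no counterpart for the Burgers-$\alpha$ equation. As observed in \cite[Section~6.2]{AFS1}, uniformly bounded null controls would give, in the limit, the global null controllability of the viscous Burgers equation in small time. This is known to fail; see \cite{FG}.

\subsection{The size of the controls}
Proposition~\ref{P-app} rests on a separation argument and Theorem~\ref{T-unif} on compactness. Hence we have no explicit estimate of the constant in \eqref{vunif} in terms of $R$ and $T$. Nor do we know whether the fast motions of Section~\ref{S4} can be carried out at bounded cost as $\alpha\to0^+$. If so, Theorem~\ref{T-HLZ} would no longer be needed, and the $\alpha$-models would offer an independent route to the global controllability of \eqref{NS}.

\subsection{Other models and boundary controls}
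In Section~\ref{S3}, we used that $\cF$ contains only first-order derivatives. The Clark-$\alpha$ model contains $\alpha^2\nabla\cdot(\nabla z\,\nabla z^T)$ and is not covered by our results.

The boundary control problem of \cite{AFS2}, in which $y$ and $z$ take the same prescribed values on a part of $\Gamma$, is not covered either. Indeed, if we solve the control problem in a larger domain and restrict the solution to $\Om$, the traces of $y$ and $z$ are in general different. It would be interesting to know whether Theorems~\ref{T-global} and~\ref{T-unif} hold in that setting.

\end{document}
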